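# Exact Hausdorff Rates for Regularized Kernel Support Estimators in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rudi, De Vito, Verri and Odone proved that Kernel PCA and related spectral algorithms estimate the support of a distribution consistently in the Hausdorff distance. Their theorem needs a separating kernel and a slowly growing regularization parameter, and it gives no rate. We remove the growth condition and show that Kernel PCA is universally consistent. For Matérn kernels we prove finite sample Hausdorff bounds for every compactly supported distribution, with constants free of the ambient dimension $d$, together with matching lower bounds. For example, if balls of radius $t$ have mass at least $at^b$, with $b\le d$, the worst-case error of Kernel PCA with $m\lesssim n/\ln n$ components and the Abel kernel has exact order $m^{-1/b}\sqrt{\min(d,\ln m)}$. In infinite dimension, if balls have mass at least $\exp(-t^{-\alpha})$ and $m\approx n^\theta$ with $0<\theta<1$, the same estimator is consistent on the whole class exactly when $\alpha<4$. The separating condition fails as soon as $\alpha>2$.

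**Keywords:** support estimation, Kernel PCA, Hausdorff distance, dimension-free bounds, separating kernels

## 1. INTRODUCTION

Support estimation asks for the set on which an unknown distribution lives, given an independent sample. The standard solution is a union of balls around the observations [2]. Hoffmann [3] proposed instead to accept a point when Kernel Principal Component Analysis (KPCA) reconstructs it well. This method is aimed at data with many coordinates and few degrees of freedom.

Rudi, De Vito, Verri and Odone [1, Theorem 3] proved strong Hausdorff consistency for this estimator and for its versions with other spectral filters. They point out two limitations. They have no finite sample bound on the Hausdorff error, and for KPCA the admissible number of components depends on the unknown distribution. We remove both limitations for the same estimator with the same data-dependent threshold, and we determine how its error depends on the ambient dimension.

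Sections 2 and 3 fix the assumptions and the estimator. Section 4 contains the theorems, section 5 concerns computation, and section 6 lists what remains open. Four technical lemmas are proved in the Appendix.

### 1.1. Sketch of the Main Results and Previous Works

Let $m$ be the regularization parameter, which for KPCA is the number of components. Theorem 1 shows that, in the setting of [1], the standard filters are universally consistent for every sequence $m_n\to\infty$, even a data-dependent one. Theorem 2 is a finite sample bound for Matérn kernels in any Hilbert space. It assumes no smoothness of the support and no condition on eigenvalues.

The central result is Theorem 3, which identifies the worst-case error up to constants independent of $d$, $m$ and $n$. For KPCA with the Abel kernel and $n\gtrsim m\ln m$, it reads as follows.

| Lower bound on the mass of balls of radius $t$ | Range | Worst-case Hausdorff error |
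|---|---|---|
| $at^b$ | $d\ge b$ | $m^{-1/b}\sqrt{\min(d,\ln m)}$ |
| $e^{-t^{-\alpha}}$, $\alpha<2$ | $d\ge18m$ | $(\ln m)^{-2/(\alpha(2+\alpha))}$ |
| $e^{-t^{-\alpha}}$, $2<\alpha<4$ | $d\ge18m$, $\ln n\lesssim\ln m$ | $(\ln m)^{-(4-\alpha)/(4\alpha)}$ |
| $e^{-t^{-\alpha}}$, $\alpha\ge4$ | $d\ge18m$ | $1$ |

Theorem 4 deduces the exact range of consistency in infinite dimension. This range includes supports that the kernel does not separate.

The closest earlier works are [1, 4, 5]. De Vito, Rosasco and Toigo [4] developed the theory of separating kernels, proved consistency of the uncentered estimator, and bounded the error of its decision function. Their results were applied to reachable sets in [6]. Rudi, Canas and Rosasco [5] obtained rates for the estimated subspace of the feature space, and observed that regularization is not statistically necessary for that problem. These bounds do not control the Hausdorff distance, and we know of no published Hausdorff rate for the estimator of [1].

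For the polynomial Christoffel function, Vu, Bachoc and Pauwels [7] obtain Hausdorff rates close to $n^{-1/(d+2)}$, for regular full-dimensional supports and densities bounded below. Under the mass condition $at^b$, the benchmark rate is $(\ln n/n)^{1/b}$, attained by the sample itself [8, 9]. Section 4.5 says when the spectral estimators reach it. Faster rates for smooth manifolds [10] use assumptions that we do not make.

Several ideas in the proofs have antecedents. In fixed dimension, Proposition 1 is the strong local nondeterminism property of Gaussian fields, which goes back to Pitt [11]. A factor $\sqrt d$ appears in Ball's bound for distance matrices [12]. The loss of separation in infinite dimension is a form of Lévy's determinism of Brownian motion indexed by a Hilbert space; see [13]. Our auxiliary feature map uses the exponential Gaussian variables of Brown–Resnick processes [14], and our complexity measure is a Gaussian version of the offset complexity of [15]. Lemma 4 combines classical polynomials of Bernstein and Fejér with Maurey's sampling argument [16].

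## 2. MATHEMATICAL ASSUMPTIONS

The input space $\mathcal D$ is a closed subset of a real separable Hilbert space $E$, with norm $|\cdot|$ and dimension $1\le d\le\infty$. For $k\le d$ we regard $\mathbb R^k$ as a subspace of $E$, with first basis vector $e_1$. Balls $B(x,t)$ are closed, $\mathrm d_H$ is the Hausdorff distance, and $N(A,t)$ is the least number of balls of radius $t$ covering $A$. The uniform distribution on a finite set or a segment $A$ is $U_A$. The letter $g$ denotes a standard Gaussian vector in a finite-dimensional subspace containing the points under consideration.

### 2.1. Statistical Model

The observations $X_1,\dots,X_n$ are independent with law $P$, whose support $C\subset\mathcal D$ is compact. Put $\mathbb X_n=\{X_1,\dots,X_n\}$. We discard the null event on which some $X_i\notin C$.

For the rates we use the classes
$$\mathcal P(\pi)=\{P:\ P(B(x,t))\ge\pi(t)\ \text{ for all }x\in C,\ 0<t\le1\}.$$
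The *profile* $\pi$ is either polynomial, $\pi(t)=at^b$ with $0<a\le\frac12$ and $b>0$, or exponential, $\pi(t)=\exp(-t^{-\alpha})$ with $\alpha>0$.

### 2.2. Feature Maps and Separating Condition

Let $\Phi$ be a continuous map from $\mathcal D$ to a Hilbert space $\mathcal H$, with kernel $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$ normalized by $K(x,x)\le1$. Set
$$\varphi(t)=\sup_{|x-y|\le t}\|\Phi(x)-\Phi(y)\|.$$
The kernel *separates* a closed set $A$ if $\Phi(x)\notin\overline{\operatorname{span}}\,\Phi(A)$ for every $x\in\mathcal D\setminus A$. It is *separating* if it separates all closed subsets of $\mathcal D$.

The Matérn (Sobolev) kernel of order $\nu>0$ is
$$K(x,y)=\mathbb E\,e^{-\Theta|x-y|^2},\qquad \Theta\text{ with density }p(t)=\frac{t^{-1-\nu}e^{-1/(4t)}}{4^\nu\Gamma(\nu)},\quad t>0.\tag{1}$$
For $\nu=\frac12$ it is the Abel kernel $e^{-|x-y|}$. Other bandwidths correspond to rescaling $E$. For these kernels we define $\Phi$ and $\varphi$ using all of $E$. Then $\varphi(t)^2=2\mathbb E(1-e^{-\Theta t^2})$, so $\varphi(ut)\le u\varphi(t)$ for $u\ge1$. For $t\le1$,
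$$\varphi(t)\asymp t^\nu\ \ (\nu<1),\qquad \varphi(t)\asymp t\sqrt{\ln(e/t)}\ \ (\nu=1),\qquad \varphi(t)\asymp t\ \ (\nu>1).\tag{2}$$
Constants hidden in $\lesssim$ and $\asymp$ may depend on $\nu$ and on the profile. They never depend on $d$, $m$ or $n$.

### 2.3. Covariance Operator and Filter Functions

Let
$$\hat\mu_n=\frac1n\sum_i\Phi(X_i),\qquad \hat T_n=\frac1n\sum_i(\Phi(X_i)-\hat\mu_n)\otimes(\Phi(X_i)-\hat\mu_n).$$
Let $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$ be the eigenvalues of $\hat T_n$, with orthonormal eigenvectors $\hat f_j$. A *filter* is any choice of factors $\hat r_j\in[0,1]$ with $\hat r_j=0$ when $\hat\sigma_j=0$. It defines
$$\hat R_n=\sum_j\hat r_j\,\hat f_j\otimes\hat f_j,\qquad \hat\lambda_n=\max_j\hat\sigma_j(1-\hat r_j)^2 .$$

The four *standard filters* are those of [1]. KPCA takes $\hat r_j=1$ if $j\le m$ and $\hat\sigma_j>0$, and $\hat r_j=0$ otherwise. The three *Lipschitz filters* (Tikhonov, soft cut-off and Landweber) take $\hat r_j=r_m(\hat\sigma_j)$, where $r_m(\sigma)$ is respectively
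$$\frac{m\sigma}{1+m\sigma},\qquad \min(1,m\sigma),\qquad 1-(1-\sigma)^{m+1}.$$
These three satisfy $r_m(\sigma)\le2m\sigma$. All four filters satisfy
$$\hat\lambda_n\le1/m.\tag{3}$$
For KPCA this follows from $\hat\lambda_n\le\hat\sigma_{m+1}$ and $\operatorname{Tr}\hat T_n\le1$. We count eigenvalues with multiplicity. All upper bounds also hold if more components are kept, for instance the eigenspaces of the first $m$ distinct eigenvalues.

### 2.4. Gaussian Complexity

For a finite nonempty set $A\subset E$ and $s>0$, define $W_A(s)\ge s$ by
$$W_A(s)^2=\max\Big\{s^2,\ \max_{z\in A}\mathbb E\max_{y\in A}\big(2s\langle g,y-z\rangle-|y-z|^2\big)\Big\}.$$
A set has *doubling dimension at most* $k$ if its intersection with any ball can be covered by $2^k$ balls of half the radius. Lemma 3 proves the following bounds, with $k\ge1$ and absolute constants:
$$W_A(s)\le s\sqrt{\min\{k,\,2\ln(2|A|)\}}\quad\text{if $A$ lies in a subspace of dimension }k\le\infty,\tag{4a}$$
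$$W_A(s)\lesssim s\sqrt k\quad\text{if $A$ has doubling dimension at most }k,\tag{4b}$$
$$W_A(s)\lesssim s+R+\frac sR\int_0^R\sqrt{\ln N(A,t)}\,dt\quad\text{for every }R>0.\tag{4c}$$

## 3. THE ESTIMATOR

As in [1], we set
$$\hat F_n(x)=(I-\hat R_n)(\Phi(x)-\hat\mu_n),\qquad \hat\tau_n=\max_{i\le n}\|\hat F_n(X_i)\|,$$
$$\hat C_n=\{x\in\mathcal D:\ \|\hat F_n(x)\|\le\hat\tau_n\}.$$
Since $\Phi(x)-\hat F_n(x)$ is a linear combination of the vectors $\Phi(X_i)$,
$$\|\hat F_n(x)\|\ge\operatorname{dist}\big(\Phi(x),\operatorname{span}\Phi(\mathbb X_n)\big).\tag{5}$$
Since $\mathbb X_n\subset\hat C_n\cap C$,
$$\mathrm d_H(\hat C_n,C)\le\max\{\mathrm d_H(\mathbb X_n,C),\ \mathrm d_H(\hat C_n,\mathbb X_n)\}.\tag{6}$$
We never compare $\hat R_n$ with a population operator. This is why eigengaps and Lipschitz constants do not enter the upper bounds.

## 4. MAIN RESULTS

### 4.1. Consistency

The theorem of [1] assumes that $r_{m_n}$ has Lipschitz constant $O(\sqrt n/\ln n)$. For KPCA that constant is replaced by an inverse eigengap. The following result needs neither condition.

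**Theorem 1.** *Let $\mathcal D$ be compact and $K$ separating. For every $P$, almost surely, the following holds for all sequences of filters:*
$$\hat\lambda_n\to0\iff\hat\tau_n\to0,\qquad\text{and either condition implies}\quad \mathrm d_H(\hat C_n,C)\to0.$$
*In particular, KPCA and the other standard filters are universally strongly consistent whenever $m_n\to\infty$, even if $m_n$ depends on the data.*

*Proof.* By compactness, $\inf_{x\in C}P(B(x,\epsilon))>0$ for every $\epsilon>0$. Apply Lemma 2 and the Borel–Cantelli lemma for each rational $\epsilon$. Almost surely, for each such $\epsilon$ there is $M_\epsilon<\infty$ such that, for all large $n$ and all filters,
$$\mathrm d_H(\mathbb X_n,C)\le3\epsilon,\qquad\hat\tau_n\le\varphi(3\epsilon)+\sqrt{2M_\epsilon\hat\lambda_n}.$$
As $\varphi(0+)=0$, the condition $\hat\lambda_n\to0$ gives $\hat\tau_n\to0$. The converse follows from Lemma 1.

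Fix $\eta>0$. The continuous function $x\mapsto\operatorname{dist}(\Phi(x),\overline{\operatorname{span}}\,\Phi(C))$ is positive off $C$. It is therefore bounded away from zero on the compact set $\{x\in\mathcal D:\operatorname{dist}(x,C)\ge\eta\}$. If $\hat\tau_n\to0$, then (5) shows that this set eventually misses $\hat C_n$. Together with $\mathbb X_n\subset\hat C_n$ and $\mathrm d_H(\mathbb X_n,C)\to0$, this proves convergence. The last assertion follows from (3). ∎

The proof applies unchanged to any compact metric space.

### 4.2. Finite Sample Bounds

From now on $K$ is the Matérn kernel of order $\nu$. We first make the separating condition quantitative.

**Proposition 1.** *There is $c_0>0$, depending only on $\nu$, such that for every finite nonempty $A\subset E$, every $x\in E$ and $0<s\le1$,*
$$\operatorname{dist}(x,A)\ge W_A(s)\quad\Longrightarrow\quad\operatorname{dist}\big(\Phi(x),\operatorname{span}\Phi(A)\big)\ge c_0s^\nu.$$

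*Proof.* By translation we may take $x=0$. Fix a real smooth function $\psi$ supported in $[0,1]$ with $\int\psi^2=1$, and let $\hat\psi$ be its unitary Fourier transform. Let $v$ be uniform on $[1,2]$ and independent of $g$. Define
$$\beta=8\sqrt v/s,\qquad \ell(y)=\beta\langle g,y\rangle-\tfrac12\beta^2|y|^2,\qquad \Psi_y(u)=e^{\ell(y)/2}\psi(u+\ell(y)).$$
Put $\zeta=\frac12+i\omega$ for real $\omega$. Since $\zeta+\bar\zeta=1$, Gaussian integration gives
$$\mathbb E_g\,e^{\zeta\ell(y)+\bar\zeta\ell(y')}=e^{-\beta^2|\zeta|^2|y-y'|^2/2}.$$
By Plancherel's theorem,
$$\mathbb E\int\Psi_y\Psi_{y'}\,du=\mathbb E\,e^{-\Theta'|y-y'|^2},\qquad \Theta'=v\,(8+32\omega^2)/s^2,$$
where now $\omega$ has density $|\hat\psi|^2$ and is independent of $v$.

Given $\omega$, the variable $\Theta'$ is uniform on $[t_0,2t_0]$, where $t_0=(8+32\omega^2)/s^2\ge1$. Its conditional density is at most $2^{1+\nu}t_0^\nu t^{-1-\nu}\mathbf 1_{t\ge1}$. All moments of $\omega$ are finite, so by (1) the density of $\Theta'$ is $\lesssim s^{-2\nu}p(t)$. Gaussian kernels are positive definite. Hence, for all real weights $w_y$,
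$$\Big\|\Phi(0)-\sum_{y\in A}w_y\Phi(y)\Big\|^2\gtrsim s^{2\nu}\,\mathbb E\int\Big(\Psi_0-\sum_{y\in A}w_y\Psi_y\Big)^2du\ \ge\ s^{2\nu}\,\mathbb P\Big[\max_{y\in A}\ell(y)\le-1\Big].$$
The last step holds because $\Psi_0=\psi$, while $\Psi_y$ vanishes on $[0,1]$ when $\ell(y)\le-1$.

It remains to bound this probability. Let $z\in A$ be nearest to $0$, and put $R=|z|$. For $y\in A$ we have $|y|\ge R$ and $|y-z|\le2|y|$, so $|y|^2\ge R^2/2+|y-z|^2/8$. Let
$$Z=\max_{y\in A}\big(2s\langle g,y-z\rangle-|y-z|^2\big)\ge0.$$
As $16/\beta\le2s$, we obtain
$$\ell(y)\le\beta\langle g,z\rangle-\beta^2R^2/4+\beta^2Z/16\qquad(y\in A).$$
The hypothesis gives $\mathbb EZ\le R^2$ and $\beta R\ge8$. Now $\mathbb P[Z>2R^2]\le\frac12$ and $\mathbb P[\langle g,z\rangle>3R/4]<\frac14$. So with probability at least $\frac14$, every $y\in A$ satisfies $\ell(y)\le3\beta R/4-\beta^2R^2/8\le-2$. ∎

**Theorem 2.** *Let $\mathcal D$, $d$ and $P$ be arbitrary.*

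*(a) For every sample, every filter and every $s\in(0,1]$ with $c_0s^\nu>\hat\tau_n$,*
$$\mathrm d_H(\hat C_n,\mathbb X_n)\le W_{\mathbb X_n}(s).$$

*(b) Suppose that $P(B(x,\epsilon))\ge1/M$ for all $x\in C$, and that $s=(6\varphi(\epsilon)/c_0)^{1/\nu}\le1$. With probability at least $1-Me^{-n/(8M)}$,*
$$\mathrm d_H(\hat C_n,C)\le\max\{3\epsilon,\ W_{\mathbb X_n}(s)\}.$$
*This holds simultaneously for KPCA with any $m\ge2M$ and for the Lipschitz filters with any $m\ge M/\varphi(\epsilon)^2$.*

*Proof.* If $\operatorname{dist}(x,\mathbb X_n)\ge W_{\mathbb X_n}(s)$, then (5) and Proposition 1 give $\|\hat F_n(x)\|>\hat\tau_n$. This proves (a).

For (b), use Lemma 2(a) for KPCA and (3) for the Lipschitz filters to get
$$\hat\lambda_n\le4\varphi(\epsilon)^2/M.\tag{7}$$
On the event of Lemma 2(b) we have $\mathrm d_H(\mathbb X_n,C)\le3\epsilon$ and $\hat\tau_n\le(3+\sqrt8)\varphi(\epsilon)<c_0s^\nu$. Apply (a) and (6). ∎

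For $\nu<1$ we have $s\asymp\epsilon$. By (4a) and (4b), the error is then $\lesssim\epsilon\sqrt{\min(d,k,\ln 2n)}$, where $k\ge1$ bounds the doubling dimension of $C$.

### 4.3. Exact Rates

Fix a profile and a standard filter. For large $m$, define $\epsilon$ by
$$m\,\pi(\epsilon)=2\quad\text{(KPCA)},\qquad m\,\pi(\epsilon)\varphi(\epsilon)^2=1\quad\text{(Lipschitz filters)}.$$
Put
$$M=1/\pi(\epsilon),\qquad s=\varphi(\epsilon)^{1/\nu},\qquad \alpha_*=2+\frac{2}{\max(1,\nu)}.$$
Here $M$ plays the role of an effective number of components. The rate is
$$\rho=\begin{cases}
s\sqrt{\min(d,\ln M)}&\text{polynomial profile},\\
s^{2/(2+\alpha)}&\text{exponential profile, }\alpha<2,\\
s^{1/2}\epsilon^{(2-\alpha)/4}&\text{exponential profile, }2<\alpha<\alpha_*,\\
1&\text{exponential profile, }\alpha\ge\alpha_*.
\end{cases}$$
By (2), $\epsilon\lesssim s\lesssim\rho$. In the first three cases $\rho\to0$ as $m\to\infty$, uniformly in $d$. In the last two cases,
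$$\rho^2\lesssim s\,\epsilon^{1-\alpha/2}=s\,\epsilon\sqrt{\ln M}.\tag{8}$$

**Theorem 3.** *Let $\mathcal D$ be the closed unit ball of $E$, and let the profile be one of those in the definition of $\rho$. There are $c>0$ and $m_0$, independent of $d$, such that the following holds for $m\ge m_0$ and $n\ge c^{-1}M\ln M$.*

*(a) For every $P\in\mathcal P(\pi)$, with probability at least $1-e^{-cn/M}$,*
$$\mathrm d_H(\hat C_n,C)\le\rho/c.$$
*In the case $2<\alpha<\alpha_*$ we also assume $n\le M^\gamma$, for a fixed $\gamma$ on which the constants may depend.*

*(b) Suppose that $d\ge36M$, or that the profile is polynomial, $\nu<1$ and $d\ge b$. Then for some $P\in\mathcal P(\pi)$, with probability at least $1-e^{-cn/M}$,*
$$\mathrm d_H(\hat C_n,C)\ge c\rho.$$

*Proof of (a).* The case $\rho=1$ is trivial. Otherwise, by Theorem 2(b), it suffices to show that $W_{\mathbb X_n}(s')\lesssim\rho$ for $s'=(6/c_0)^{1/\nu}s$. Lemma 2(a) gives $N(\mathbb X_n,t)\le\min\{n,1/\pi(t/2)\}$ for $t\le1$.

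For the polynomial profile, (4c) with $R=s$ gives the bound $s\sqrt{\ln(1/s)}\lesssim s\sqrt{\ln M}$, and (4a) gives $s\sqrt d$.

For the exponential profiles, use (4c) with $R=\rho$. If $\alpha<2$, the integral is $\lesssim\rho^{1-\alpha/2}=\rho^2/s$. If $\alpha>2$, split the integral at $\epsilon$. It is then $\lesssim\epsilon\sqrt{\ln n}+\epsilon^{1-\alpha/2}\lesssim\rho^2/s$, because $\ln n\le\gamma\epsilon^{-\alpha}$. ∎

*Proof of (b).* The support will contain a set $G$ that forces the threshold to be large. It will also contain a set $A$, far from the origin, that makes the residual at the origin small. Throughout, $m$ is sufficiently large.

**Step 1: a deterministic criterion.** Suppose that $P\in\mathcal P(\pi)$ and that the sample has the following two properties.

1. It contains a set $G$ with $|G|\ge36M$, such that each $\Phi(y)$, $y\in G$, is at distance at least $\delta>0$ from the span of the others.
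2. It contains each point of a finite set $A$ at least $nM^{-1/2}$ times.

Let $(w_y)_{y\in A}$ satisfy $\sum w_y=1$ and $\sum|w_y|\le M^{1/8}$. We claim that
$$\hat\tau_n\ge\frac\delta4,\qquad\|\hat F_n(0)\|\le\Big\|\Phi(0)-\sum_{y\in A}w_y\Phi(y)\Big\|+2\varphi(\epsilon)M^{-1/8}.\tag{9}$$

For the second inequality, divide each $w_y$ equally among the observations equal to $y$. The resulting weights satisfy $n\sum_iw_i^2\le M^{3/4}$. Apply Lemma 1 and (7).

For the first inequality, let $L$ be the span of $\hat\mu_n$ and of those $\hat f_j$ with $\hat r_j>\frac12$. For KPCA there are at most $2M$ such indices. For a Lipschitz filter, $\hat r_j>\frac12$ forces $\hat\sigma_j>1/(4m)=\varphi(\epsilon)^2/(4M)$, and Lemma 2(a) then gives $j<17M$. Thus
$$\dim L\le18M,\qquad \operatorname{dist}(\Phi(y),L)\le2\|\hat F_n(y)\|\le2\hat\tau_n\quad(y\in G).$$
Let $(u_y)$ be the basis of $\operatorname{span}\Phi(G)$ dual to $(\Phi(y))$, so that $\|u_y\|\le1/\delta$. Let $\Pi_G$ and $\Pi_L$ be the orthogonal projections onto $\operatorname{span}\Phi(G)$ and $L$. Then
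$$\frac{|G|}2\le\operatorname{Tr}\big((I-\Pi_L)\Pi_G\big)=\sum_{y\in G}\langle(I-\Pi_L)\Phi(y),u_y\rangle\le\frac{2|G|\hat\tau_n}{\delta}.$$
This proves (9).

**Step 2: the set $G$.** We construct $G\subset B(e_1/2,1/4)$ such that
$$36M\le|G|\lesssim M,\qquad\delta\gtrsim\varphi(\epsilon),\qquad \tfrac12U_G(B(x,t))\ge\pi(t)\quad(x\in G,\ t\le1).\tag{10}$$

If $d\ge36M$, take a regular simplex with $\lceil36M\rceil$ vertices and edge $\kappa_0\epsilon$. Choose the constant $\kappa_0\le\frac14$ so that $\pi(\kappa_0\epsilon)\le1/(74M)$. The mass condition follows from the atom at $x$ when $t<\kappa_0\epsilon$, and from $\pi\le\frac12$ otherwise. The Gram matrix is $\frac12\varphi(\kappa_0\epsilon)^2I$ plus a nonnegative multiple of the all-ones matrix. We may therefore take $\delta=\kappa_0\varphi(\epsilon)/\sqrt2$.

In the other case, put $b'=\lceil b\rceil\le d$ and $\vartheta=2^{-b'/b}\le\frac12$. Take
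$$G=\Big\{\frac{e_1}2+\frac1{2\sqrt{b'}}\sum_{j=1}^l\vartheta^{j+1}v_j:\ v_j\in\{0,1\}^{b'}\Big\},\tag{11}$$
where $l$ is the least integer with $2^{b'l}\ge36M$. For $0\le j\le l$, the points sharing their first $j$ digits with $x$ form a fraction $\vartheta^{jb}$ of $G$ and lie within $\vartheta^{j+1}/2$ of $x$. Hence $U_G(B(x,t))\ge t^b$ for $t\le1$. Distinct points are at distance at least $\vartheta^{l+1}/(2\sqrt{b'})\asymp|G|^{-1/b}\asymp\epsilon$. Proposition 1 and (4a) give $\delta\gtrsim\epsilon^\nu$, and $\epsilon^\nu\asymp\varphi(\epsilon)$ because $\nu<1$.

**Step 3: the set $A$.** Let $J=\lfloor\nu\rfloor+1$. We apply Lemma 4 with $R=\kappa_2\rho$ and with the following parameters:

- *Case I* (polynomial profile, or $\alpha<2$): $\eta=R$ and $k=\lceil\kappa_1(\rho/s)^2\rceil$.
- *Case II* ($\alpha>2$): $\eta=\epsilon/(4J)$ and $k=\lceil\kappa_1\ln M\rceil$.

The constants $\kappa_1\le1$ and $\kappa_2\le1/(6J)$ are chosen in this order. For large $m$ we have $k\le d$ and $\eta\le R$.

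In Case I,
$$(\rho/s)^2\lesssim\min\{\ln M,\ \ln(1/\pi(\rho))\},$$
and the right side tends to infinity uniformly in $d$. For the polynomial profile this holds because $\rho$ is at most a fixed negative power of $M$. For $\alpha<2$ it holds because $(\rho/s)^2=\rho^{-\alpha}$ and $\rho\ge\epsilon$. A small $\kappa_1$ therefore ensures that
$$|A|\le M^{1/8},\qquad\sum|w_y|\le M^{1/8},\qquad\text{and in Case I also }\ 2|A|\le1/\pi(\rho).$$

The quantity $R^2/(\eta\sqrt k)$ is at most $\kappa_2s/\sqrt{\kappa_1}$ in Case I. By (8) it is $\lesssim\kappa_2^2s/\sqrt{\kappa_1}$ in Case II. Since $s^\nu=\varphi(\epsilon)\lesssim\delta$, a small $\kappa_2$ gives
$$\Big\|\Phi(0)-\sum w_y\Phi(y)\Big\|\le\delta/8.$$
By (9), for large $m$, properties 1 and 2 now imply $0\in\hat C_n$.

**Step 4: the distribution.** In Case I, take $P=\frac12U_A+\frac12U_G$. The set $A$ has diameter at most $6JR\le\rho$, and its atoms have mass at least $\pi(\rho)$. Together with (10), this gives $P\in\mathcal P(\pi)$.

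In Case II, let $S$ be the segment of Lemma 4, which has length at most $\frac12$. We use the following observation.

$(\ast)$ *Let $\alpha>2$. If $P\ge\frac12U_S$, and $P(\{x\})\ge\pi(2\operatorname{dist}(x,S))$ for every $x\in C\setminus S$, then $P\in\mathcal P(\pi)$.*

Indeed, for $t\le2\operatorname{dist}(x,S)$ the atom suffices. For larger $t\le1$, the ball $B(x,t)$ contains at least a fraction $t$ of $S$, and $t/2\ge\pi(t)$.

Translate the simplex $G$ so that one vertex lies on $S$, and take $P=\frac12U_S+\frac14U_A+\frac14U_G$. All points of $A\cup G$ lie within $\epsilon/4$ of $S$. They have mass $\gtrsim1/M$, whereas $\pi(\epsilon/2)\le M^{-4}$. So $(\ast)$ applies.

In both cases $C\subset\mathcal D$ and $\operatorname{dist}(0,C)\ge R/2$. Points of $G$ have mass $\gtrsim1/M$, and points of $A$ have mass at least $2M^{-1/2}$. By Chernoff's inequality and a union bound over $O(M)$ points, properties 1 and 2 hold with probability at least $1-e^{-cn/M}$. On that event $0\in\hat C_n$, and so $\mathrm d_H(\hat C_n,C)\ge\kappa_2\rho/2$. ∎

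For KPCA with the Abel kernel, $M=m/2$, $s\asymp\epsilon$ and $\alpha_*=4$. This gives the table in section 1.1.

### 4.4. The Separating Condition

The proof in [1] identifies $C$ with the zero set of a limiting residual, which requires that the kernel separate $C$. In infinite dimension, separation and consistency have different thresholds.

**Theorem 4.** *Let $\mathcal D$ be the closed unit ball of an infinite-dimensional $E$, and let $\pi(t)=\exp(-t^{-\alpha})$. Use a standard filter with $m_n=\lceil n^\theta\rceil$, where $0<\theta<1$.*

*(a) If $\alpha<2$, the kernel separates the support of every $P\in\mathcal P(\pi)$. If $\alpha>2$, it fails to do so for some $P\in\mathcal P(\pi)$.*

*(b) One has $\mathrm d_H(\hat C_n,C)\to0$ almost surely for every $P\in\mathcal P(\pi)$ if and only if $\alpha<\alpha_*$.*

*Proof.* (a) For $\alpha<2$, (4c) gives $W_A(s)\lesssim s^{2/(2+\alpha)}$ for all finite $A\subset C$ and all $s\le1$. Given $x\notin C$, apply Proposition 1 with $s$ small.

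For $\alpha>2$, fix $\alpha'\in(2,\alpha)$ and $R=1/(6J)$. Let $A_j$ be the set of Lemma 4 for $\eta_j\downarrow0$ and $k_j=\lceil\eta_j^{-\alpha'}\rceil$. Put
$$P=\tfrac12U_S+\sum_{j\ge1}2^{-j-1}U_{A_j}.$$
Its support $S\cup\bigcup_jA_j$ is compact and does not contain $0$. If $\eta_j$ decreases fast enough, then $2^{-j-1}e^{-c_1k_j}\ge\pi(2J\eta_j)$, so $(\ast)$ gives $P\in\mathcal P(\pi)$. Since $\eta_j\sqrt{k_j}\to\infty$, we have $\Phi(0)\in\overline{\operatorname{span}}\,\Phi(C)$.

(b) For all four filters, $M\lesssim n^\theta$ and $\ln M\sim\theta\ln n$. For $2<\alpha<\alpha_*$, consistency follows from Theorem 3(a) and the Borel–Cantelli lemma. The classes increase with $\alpha$, so this also covers $\alpha\le2$.

For $\alpha\ge\alpha_*$ we have $\rho=1$, so $R$ and $S$ in Case II do not depend on $m$. Let $A_j$ and $G_j$ be the sets built there for $m_{n_j}$, and put
$$P=\tfrac12U_S+\sum_{j\ge1}2^{-j-2}(U_{A_j}+U_{G_j}).$$
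Choose $n_j\uparrow\infty$ so fast that the atoms of the $j$th term have mass at least $M_j^{-4}$, and that properties 1 and 2 fail at time $n_j$ with probability at most $2^{-j}$. This is possible because the bounds in Step 4 use only lower bounds on the masses of these atoms, and $n/M\gtrsim n^{1-\theta}$.

The support is compact, and $P\in\mathcal P(\pi)$ by $(\ast)$. Almost surely $0\in\hat C_{n_j}$ for all large $j$, although $\operatorname{dist}(0,C)\ge R/2$. ∎

### 4.5. The Role of the Regularization

Take $\nu<1$ and a polynomial profile with $b\le d$. With $M$ a small multiple of $n/\ln n$, every standard filter has worst-case error of exact order
$$(\ln n/n)^{1/b}\sqrt{\min(d,\ln n)}.$$
For supports of bounded doubling dimension, Theorem 2 and (4b) remove the square root, whatever the value of $d$.

No estimator improves on $(\ln n/n)^{1/b}$, by a standard argument. Take the set (11) with $4n/\ln n\le|G|\lesssim n/\ln n$. Delete a uniformly random point $y$, and sample from $U_{G\setminus\{y\}}\in\mathcal P(\pi)$. By the coupon collector theorem, with probability tending to one at least two points of $G$ are unobserved. Given the data, $y$ is uniform among the unobserved points. The candidate supports are at mutual distance $\gtrsim|G|^{-1/b}$, so any estimator errs by that order with probability at least $\frac12-o(1)$.

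The spectral estimators are therefore minimax optimal in bounded dimension. This requires leaving the range allowed in [1]. For the Lipschitz filters that range is $m\lesssim\sqrt n/\ln n$, where Theorem 3(b) gives an error $\gtrsim n^{-1/(2b+4\nu)}$.

The lower bounds concern the regime $M\ln M\lesssim n$, in which the estimator compresses the data. As $m\to\infty$ with $n$ fixed, $\hat\tau_n^2\le n/m\to0$ and $\hat C_n$ shrinks to the sample.

## 5. THE KERNEL MACHINE

The algorithm of [1] needs no change. Let $\mathbf u_j$ be orthonormal eigenvectors of the centered Gram matrix, with eigenvalues $n\hat\sigma_j>0$. Let $\mathbf k(x)_i=\langle\Phi(x)-\hat\mu_n,\Phi(X_i)-\hat\mu_n\rangle$. Then
$$\|\hat F_n(x)\|^2=\|\Phi(x)-\hat\mu_n\|^2-\sum_j\frac{2\hat r_j-\hat r_j^2}{n\hat\sigma_j}\big(\mathbf u_j^\top\mathbf k(x)\big)^2,$$
and every term is computed from kernel values.

The threshold also certifies the output. If $\hat\tau_n<c_0$, then Theorem 2(a) and (4a) show that every accepted point lies within
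$$(\hat\tau_n/c_0)^{1/\nu}\sqrt{\min\{d,\,2\ln(2n)\}}$$
of an observation. This holds for every data set, without any sampling assumption.

## 6. DISCUSSION

The estimator of [1] is consistent without an upper bound on its regularization parameter. For rough Matérn kernels and polynomial profiles, the ambient dimension costs exactly a factor $\sqrt{\min(d,\ln m)}$ in the worst case. Kernels with $\nu>1$ are polynomially worse in high dimension, since the scale $\epsilon$ is replaced by $\epsilon^{1/\nu}$. In infinite dimension, consistency persists beyond the range where the kernel separates the support.

Three questions are not settled here: the exact rate at $\alpha=2$, the exact rate for $\nu\ge1$ in low dimension, and whether the restriction $n\le M^\gamma$ can be removed for $2<\alpha<\alpha_*$.

## APPENDIX

**Lemma 1.** *For every filter, every $x$ and every $w\in\mathbb R^n$ with $\sum w_i=1$,*
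$$\|\hat F_n(x)\|\le\Big\|\Phi(x)-\sum_iw_i\Phi(X_i)\Big\|+\Big(n\hat\lambda_n\sum_iw_i^2\Big)^{1/2}.$$
*Moreover, $\hat\lambda_n\le\hat\tau_n^2\le n\hat\lambda_n$.*

*Proof.* Define $\mathsf Sw=\sum w_i(\Phi(X_i)-\hat\mu_n)$ on $\mathbb R^n$. Then $\mathsf S\mathsf S^*=n\hat T_n$, so $\|(I-\hat R_n)\mathsf S\|^2=n\hat\lambda_n$. The first claim follows by applying the contraction $I-\hat R_n$ to
$$\Phi(x)-\hat\mu_n=\Big(\Phi(x)-\sum w_i\Phi(X_i)\Big)+\mathsf Sw.$$
Taking $x=X_i$ and $w$ the $i$th coordinate vector gives $\hat\tau_n^2\le n\hat\lambda_n$. Finally, $\hat\lambda_n\le\sum_j\hat\sigma_j(1-\hat r_j)^2=\frac1n\sum_i\|\hat F_n(X_i)\|^2\le\hat\tau_n^2$. ∎

**Lemma 2.** *Suppose that $P(B(x,\epsilon))\ge1/M$ for all $x\in C$.*

*(a) $N(C,2\epsilon)\le M$, and $\hat\sigma_j\le\varphi(2\epsilon)^2/(j-M)$ for $j>M$.*

*(b) With probability at least $1-Me^{-n/(8M)}$, one has $\mathrm d_H(\mathbb X_n,C)\le3\epsilon$ and, for all filters, $\hat\tau_n\le\varphi(3\epsilon)+\sqrt{2M\hat\lambda_n}$.*

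*Proof.* Choose a maximal family $z_1,\dots,z_l\in C$ with mutual distances greater than $2\epsilon$. The balls $B(z_i,\epsilon)$ are disjoint, so $l\le M$. The balls $B(z_i,2\epsilon)$ cover $C$.

Every centered observation in $\mathcal H$ is within $\varphi(2\epsilon)$ of the span of the $l$ vectors $\Phi(z_i)-\hat\mu_n$. The optimality of principal components gives $\sum_{j>l}\hat\sigma_j\le\varphi(2\epsilon)^2$, which proves (a).

By Chernoff's inequality, with the stated probability each $B(z_i,\epsilon)$ contains at least $n/(2M)$ observations. Every $x\in C$ then has that many observations within distance $3\epsilon$. Apply Lemma 1 with equal weights on them. ∎

**Lemma 3.** *The bounds (4a)–(4c) hold.*

*Proof.* Fix $z\in A$, and put $V_y=2s\langle g,y-z\rangle-|y-z|^2$. We have $V_y\le s^2|g|^2$ and $\mathbb Ee^{V_y/(2s^2)}=1$. These facts and Jensen's inequality give (4a).

Let $Z_u=\max\{\langle g,y-z\rangle:y\in A\cap B(z,u)\}\ge0$. We use Dudley's bound and Gaussian concentration [17] in the form
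$$\mathbb EZ_u\lesssim\int_0^u\sqrt{\ln N(A\cap B(z,u),t)}\,dt,\qquad(\mathbb EZ_u^4)^{1/4}\lesssim\mathbb EZ_u+u.$$
Suppose that $\mathbb EZ_u\lesssim\Lambda u$ for all $u\ge R$, with $\Lambda\ge1$. Put $u_j=2^j\max(R,s\Lambda)$. Splitting $A$ into shells gives
$$\max_yV_y\le2sZ_{u_0}+\sum_{j\ge1}(2sZ_{u_j}-u_j^2/4)_+.$$
Since $(x-x')_+\le x^4/x'^3$ for $x\ge0$ and $x'>0$, the expectation is $\lesssim u_0^2+\sum_ju_0^4/u_j^2\lesssim u_0^2$. Hence $W_A(s)\lesssim R+s\Lambda$.

For (4b), the local covering number is at most $(2u/t)^k$, so we take $\Lambda=\sqrt k$ and $R=s$. For (4c), the function $N(A,\cdot)$ is nonincreasing, so we take $\Lambda=1+R^{-1}\int_0^R\sqrt{\ln N(A,t)}\,dt$. ∎

**Lemma 4.** *Let $J=\lfloor\nu\rfloor+1$. There is $c_1$, depending only on $\nu$, with the following property. Let $k\ge1$ be an integer, let $0<\eta\le R$, and put $S=\{te_1:R\le t\le2JR\}$. Then there are a finite set $A\subset\mathbb R^k$ and real weights $w_y$ with $\sum_{y\in A} w_y=1$ such that*
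$$|y|\ge R/2\ \text{ and }\ \operatorname{dist}(y,S)\le J\eta\quad(y\in A),\qquad|A|\le e^{c_1k},\qquad\sum|w_y|\le e^{c_1k},$$
$$\Big\|\Phi(0)-\sum_{y\in A}w_y\Phi(y)\Big\|\le c_1\Big(\frac{R^2}{\eta\sqrt k}\Big)^\nu.$$

*Proof.* Write $h=R^2/(\eta\sqrt k)$.

**Step 1: reduction to finite differences.** On $\mathbb R^k$ we have $K(x,y)=\mathbb Ee^{i\langle\xi,x-y\rangle}$, where $\xi=\sqrt{2\Theta}\,g$ with $\Theta$ and $g$ independent. Since $p(t)\lesssim t^{-1-\nu}$ and $J>\nu$,
$$\mathbb E\min(1,u\Theta)^J\lesssim u^\nu\qquad(u\ge0).\tag{12}$$
Let $D(y)=\sum_{l=0}^J(-1)^l\binom Jl\Phi(ly)$. Conditioning on $g$ and using (12), we get
$$\|D(y)\|^2=\mathbb E|1-e^{i\langle\xi,y\rangle}|^{2J}\lesssim|y|^{2\nu}.\tag{13}$$

It suffices to find a combination of vectors $D(y)$ with coefficients summing to one and with norm $\lesssim h^\nu$. The points $y$ must lie within $\eta/2$ of $[R,2R]e_1$, and both their number and the sum of the absolute coefficients must be $e^{O(k)}$. Expanding $D$ then gives the lemma, with $A$ consisting of the points $ly$ for $1\le l\le J$.

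Set
$$N=\lceil(1100R/\eta)^2\rceil,\qquad q=\lfloor k/(40N)\rfloor.$$
If $q<J$, then $R\lesssim h$, and the single vector $D(Re_1)$ suffices by (13). Assume from now on that $q\ge J$. Then $R/\sqrt q\lesssim h$.

**Step 2: two polynomials.** Define
$$Q(z)=\sum_{j=q}^{2q}\binom{2q}jz^j(1-z)^{2q-j}=\sum_{j=q}^{2q}a_jz^j.$$
Then $Q(1)=1$ and $\sum|a_j|\le9^q$. Bounding the binomial sums for $Q$ and $1-Q$ gives
$$0\le Q(z)\le(4z)^q,\qquad0\le1-Q(z)\le\min\{1,4(1-z)\}^q\qquad(0\le z\le1),$$
$$|1-Q(z)|\le(8|1-z|)^q\qquad(z\in\mathbb C,\ |z|=1).$$

Let $f$ be the polynomial determined by
$$f(\cos t)=\frac{\sin^2(Nt/2)}{N^2\sin^2(t/2)}.$$
By Fejér's formula, $f$ is a convex combination of Chebyshev polynomials of degree less than $N$. Thus $f(1)=1$ and, for $0\le z<1$,
$$0\le f(z)\le\min\Big\{1,\frac2{N^2(1-z)}\Big\},\qquad1-f(z)\le N^2(1-z).$$
The absolute coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Therefore $Q(f(z))=\sum_{j'=0}^{2qN}b_{j'}z^{j'}$, with $\sum b_{j'}=1$ and $\sum|b_{j'}|\le9^{qN}$. In particular,
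$$\sum_{j,j'}|a_jb_{j'}|\le81^{qN}\le e^{k/8}.\tag{14}$$

**Step 3: a signed measure.** Define
$$Y_{jj'}=\frac{jR}qe_1+\frac{192R\sqrt{j'}}{N\sqrt{qk}}\,g,\qquad\mu=\sum_{j,j'}a_jb_{j'}\operatorname{Law}(Y_{jj'}).$$
The measure $\mu$ has total mass one. Put $V=128R^2|\xi|^2/(qk)$. The characteristic function of $\mu$ at $\xi$ is $Q_1Q_2$, where
$$Q_1=Q(e^{iR\xi_1/q}),\qquad Q_2=Q\big(f(e^{-144V/N^2})\big).$$
The factor $Q_1$ extrapolates from the segment to the origin, and $Q_2$ suppresses the frequencies at which this extrapolation is unstable.

Given $|\xi|$, the direction of $\xi$ is uniform, so $\mathbb E[\xi_1^{2q}\mid|\xi|]\le(2q|\xi|^2/k)^q$. By Step 2,
$$\mathbb E\big[|1-Q_1|^2\,\big|\,|\xi|\big]\le V^q,\qquad|Q_1|\le9^q,\qquad0\le1-Q_2\le\min(1,576V)^q.$$
If $V\ge1$, then $1-e^{-144V/N^2}\ge72/N^2$. In that case $f(e^{-144V/N^2})\le1/36$, so $Q_2\le9^{-q}$ and $|Q_1Q_2|\le1$. If $V<1$, we use $|1-Q_1Q_2|\le|1-Q_1|+(1-Q_2)$. Since $q\ge J$, the two cases give
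$$\mathbb E\big[|1-Q_1Q_2|^2\,\big|\,|\xi|\big]\lesssim\min(1,V)^J.$$
Replace $\xi$ by $l\xi$, apply (12), and use $\mathbb E(|g|^2/k)^\nu\lesssim1$. For $1\le l\le J$ this yields
$$\Big\|\Phi(0)-\int\Phi(ly)\,d\mu(y)\Big\|^2\lesssim(R^2/q)^\nu\lesssim h^{2\nu}.$$
The coefficients in the definition of $D$ sum to zero, so $\|\int D\,d\mu\|\lesssim h^\nu$.

**Step 4: discretization.** When $|g|\le2\sqrt k$, the Gaussian term of $Y_{jj'}$ has norm at most $384\sqrt2R/\sqrt N\le\eta/2$. Replace that term by zero on the complementary event, which has probability at most $e^{-k/2}$. By (13) and the Cauchy–Schwarz inequality, this changes $\mathbb ED(Y_{jj'})$ by $\lesssim R^\nu e^{-k/4}$.

Next replace each expectation by an average over $\lceil e^{k/2}\rceil$ independent copies of the truncated variable. By (13) the mean square error is $\lesssim R^{2\nu}e^{-k/2}$, so some realization has error $\lesssim R^\nu e^{-k/4}$. By (14), the total error is
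$$\lesssim R^\nu e^{-k/8}\lesssim(R/\sqrt k)^\nu\le h^\nu.$$
The resulting combination uses at most $(q+1)(2qN+1)\lceil e^{k/2}\rceil=e^{O(k)}$ points. It meets all the requirements of Step 1. ∎

## REFERENCES

1. Rudi A, De Vito E, Verri A, Odone F. Regularized kernel algorithms for support estimation. *Front Appl Math Stat.* (2017) **3**:23.
2. Devroye L, Wise GL. Detection of abnormal behavior via nonparametric estimation of the support. *SIAM J Appl Math.* (1980) **38**:480–8.
3. Hoffmann H. Kernel PCA for novelty detection. *Pattern Recognit.* (2007) **40**:863–74.
4. De Vito E, Rosasco L, Toigo A. Learning sets with separating kernels. *Appl Comput Harmon Anal.* (2014) **37**:185–217.
5. Rudi A, Canas GD, Rosasco L. On the sample complexity of subspace learning. In: *Advances in Neural Information Processing Systems* (2013). Extended version: arXiv:1408.5032.
6. Thorpe AJ, Ortiz KR, Oishi MMK. Learning approximate forward reachable sets using separating kernels. arXiv:2011.09678.
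7. Vu MT, Bachoc F, Pauwels E. Rate of convergence for geometric inference based on the empirical Christoffel function. arXiv:1910.14458.
8. Cuevas A, Rodríguez-Casal A. On boundary estimation. *Adv Appl Probab.* (2004) **36**:340–54.
9. Chazal F, Glisse M, Labruère C, Michel B. Convergence rates for persistence diagram estimation in topological data analysis. *J Mach Learn Res.* (2015) **16**:3603–35.
10. Aamari E, Levrard C. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann Stat.* (2019) **47**:177–204.
11. Pitt LD. Local times for Gaussian vector fields. *Indiana Univ Math J.* (1978) **27**:309–30.
12. Ball K. Eigenvalues of Euclidean distance matrices. *J Approx Theory.* (1992) **68**:74–82.
13. McKean HP. Brownian motion with a several-dimensional time. *Theory Probab Appl.* (1963) **8**:335–54.
14. Kabluchko Z, Schlather M, de Haan L. Stationary max-stable fields associated to negative definite functions. *Ann Probab.* (2009) **37**:2042–65.
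15. Liang T, Rakhlin A, Sridharan K. Learning with square loss: localization through offset Rademacher complexity. In: *Conference on Learning Theory* (2015).
16. Pisier G. Remarques sur un résultat non publié de B. Maurey. In: *Séminaire d'Analyse Fonctionnelle*, École Polytechnique (1980–81).
17. Boucheron S, Lugosi G, Massart P. *Concentration Inequalities*. Oxford: Oxford University Press (2013).
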